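# Towards a Simpler Proof that Adjacency Powers Match Eigenspace Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance-enhanced graph neural networks are commonly compared through the Generalized Distance Weisfeiler-Lehman test (GD-WL). The main theorem of *Towards Scalable Distance-Enhanced Graph Neural Network* states that GD-WL with powers of the normalized adjacency matrix is at least as expressive as GD-WL with eigenspace projections. Its proof recovers the spectrum from traces by Newton's identities and then solves a Vandermonde system. In this paper, we give a shorter proof that uses only the spectral theorem. If the test does not distinguish two graphs on $n$ nodes, then any polynomial of degree at most $n$, evaluated at their two matrices, produces the same multiset of entries. Applied to a minimal polynomial, this shows that the graphs have the same eigenvalues. The Lagrange polynomials then show that the two distance features are renamings of each other. The argument proves the full theorem, the accompanying statement on spectra, and the converse.

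## 1 Introduction

Distance-enhanced graph neural networks (DE-GNNs) attach a structural feature to each pair of nodes and use it during message passing (Li et al., 2020). Their ability to distinguish graphs is modeled by GD-WL (Zhang et al., 2023) and depends on the feature chosen. The eigenspace projection distance $d^{EP}$ is a natural benchmark, since it dominates many common distances (Zhang et al., 2024). The paper that introduced SDE-GNN (Anonymous, n.d.), which we call the *source paper*, proves that the more elementary adjacency-power-based distance $d^{AP}$ is at least as expressive.

The difficulty is that the rule converting powers into projections depends on the eigenvalues. One must therefore show that the two graphs share their eigenvalues, using only powers up to $n$. The source paper locates the diagonal entries inside the node colors, sums them into traces, and rebuilds the characteristic polynomial through two lemmas based on Newton's identities.

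We show that this whole stage can be skipped. The conversion rule depends only on the *set* of eigenvalues. That set is described by a matrix equation $p(\tilde{A})=0$, and whether a matrix is zero does not depend on where its entries are placed. Our contributions are the following:

- **Simpler Proof.** We prove both theorems of the source paper by substituting explicit polynomials into one identity. The proof needs no identification of diagonal entries, Newton's identities, characteristic polynomial, or Vandermonde matrix.

- **Full Strength.** We use exactly the powers $0,\dots,n$ and add no hypothesis. The same argument shows that the two tests are equally expressive. This answers the question in Appendix F of the source paper, in agreement with known results for the unnormalized adjacency matrix.

## 2 Related Works

The link between walks and spectral invariants predates the source paper. The closest result is Theorem 4 of Arvind et al. (2024), which shows that walk counts and spectral projections of the unnormalized adjacency matrix yield equivalent color refinements. Their proof is the simplest earlier one that we know. It quotes the fact that traces of powers determine the spectrum, solves a Vandermonde system, and inducts on the rounds. Gai et al. (2025, Lemma 3.17) prove such an equivalence using the Cayley-Hamilton theorem and a formula for the projections. Black et al. (2024, Section 4.3) show that stacked powers dominate spectral kernels, using Laplacian powers up to $2n-1$. Flora et al. (2026) show that the equivalence fails when the encodings are truncated.

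The closest technique is due to Jüttner & Madarasi (2023, Theorems 1 and 4). They carry a linear dependence among walk counts from one graph to the other, in order to extend agreement from short walks to all walks. They then obtain cospectrality from two Vandermonde systems. We also carry a linear dependence across, but we choose the minimal polynomial and read the eigenvalues directly from its roots. This shortcut is our main simplification, as Table 1 shows. The other ingredients are standard: the Lagrange formula for projections is classical (see Godsil, 1993), and our final induction is the usual one, as in Arvind et al. (2024).

Table 1: How each proof shows that indistinguishable graphs share their eigenvalues.

| Proof | Route |
|---|---|
| Source paper | Diagonal entries, traces, Newton's identities, characteristic polynomial |
| Arvind et al. (2024) | Diagonal entries, traces, a quoted lemma that traces determine the spectrum |
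| Jüttner & Madarasi (2023) | Induction to all powers, diagonal entries, a Vandermonde system on both spectra |
| This paper | A rearrangement of the zero matrix is zero |

## 3 Methodology

**Setting.** Let $G(V,E)$ be an undirected graph with $n\ge 1$ nodes. Its normalized adjacency matrix is $\tilde{A}=D^{-1/2}AD^{-1/2}$, and its normalized Laplacian is $\tilde{L}=I-\tilde{A}$, as in the source paper. Conventions for isolated nodes are covered in Appendix C.

Let $\Theta$ be the set of distinct eigenvalues of $\tilde{A}$, and let $P_\theta$ be the orthogonal projection onto the eigenspace of $\theta$. Then $\tilde{L}$ has eigenvalues $1-\theta$ with the same projections. The two distance features are

$$d_G^{AP}(u,v)=\big[(\tilde{A}^0)_{u,v},(\tilde{A}^1)_{u,v},\dots,(\tilde{A}^n)_{u,v}\big],\tag{1}$$

$$d_G^{EP}(u,v)=\big[\,1-\theta,\ (P_\theta)_{u,v}\,\big]_{\theta\in\Theta},\tag{2}$$

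where Equation (2) is listed in increasing order of $1-\theta$.

**Polynomials as linear readouts.** Since $\tilde{A}$ is real and symmetric, the spectral theorem gives $p(\tilde{A})=\sum_{\theta\in\Theta}p(\theta)P_\theta$ for every real polynomial $p$. In particular, $p(\tilde{A})=0$ exactly when $p$ vanishes on $\Theta$. For $p(z)=\sum_{i=0}^n c_iz^i$ with coefficient vector $c$, taking the $(u,v)$ entry gives

$$\big\langle c,\ d_G^{AP}(u,v)\big\rangle\;=\;p(\tilde{A})_{u,v}\;=\;\sum_{\theta\in\Theta}p(\theta)\,(P_\theta)_{u,v}.\tag{3}$$

The left side depends only on $d^{AP}_G(u,v)$ and the right side only on $d^{EP}_G(u,v)$. The proof consists of choosing $p$.

**Illustration.** For two disjoint triangles, $\Theta=\{1,-\tfrac12\}$. The readout for $p(z)=(z-1)(z+\tfrac12)$ is therefore zero on every node pair. In a hexagon, two nodes at distance two have the feature $[0,0,\tfrac14,\dots]$, on which the same readout is $\tfrac14$. This feature cannot occur in the triangles, so a single pair reveals that the eigenvalues differ.

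## 4 Theoretical Analysis

Given a distance feature $d$, GD-WL starts from a constant coloring and applies the update

$$\chi_G^{t+1}(u)=\mathrm{hash}\big(\{\!\{(\chi_G^t(v),d_G(u,v)):v\in V\}\!\}\big),\tag{4}$$

where hash is injective and $\{\!\{\cdot\}\!\}$ denotes a multiset. It distinguishes two graphs if their final multisets of colors differ. Appendix A gives the stopping rule.

The next two theorems contain Theorems 1 and 2 of the source paper, respectively. Their complete proofs are in Appendices B.1 and B.2. A *node pair* is an ordered pair of nodes of one graph, possibly equal.

**Theorem 1** *Suppose that GD-WL with $d^{AP}$ does not distinguish $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$. Then:*

- *$|V_1|=|V_2|$, and the two normalized adjacency matrices have the same eigenvalues with the same multiplicities.*
- *Two node pairs, each taken from either graph, have equal $d^{AP}$ if and only if they have equal $d^{EP}$.*

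**Remark 1.** The second statement says that, on these two graphs, the features give different names to the same classes of node pairs. Its proof does not use multiplicities. We obtain those afterwards in one line, and Theorem 2 does not need them.

**Theorem 2** *Two graphs are indistinguishable by GD-WL with $d^{AP}$ if and only if they are indistinguishable by GD-WL with $d^{EP}$.*

**Remark 2.** The "only if" direction is the main theorem of the source paper. The proofs use no property of $\tilde{A}$ other than being real and symmetric, so they also cover weighted graphs and other symmetric graph matrices.

## 5 Conclusion

We have given a short proof that adjacency powers and eigenspace projections are equally expressive in GD-WL. Two graphs with the same adjacency-power features satisfy the same polynomial equations of degree at most $n$, and hence have the same set of eigenvalues. The two features then encode each other by a rule common to both graphs, and the two tests coincide round by round.

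## References

Anonymous. Towards scalable distance-enhanced graph neural network. Manuscript, n.d.

V. Arvind, F. Fuhlbrück, J. Köbler, and O. Verbitsky. On a hierarchy of spectral invariants for graphs. In *STACS*, 2024. Numbering follows arXiv:2310.04391.

M. Black, Z. Wan, G. Mishne, A. Nayyeri, and Y. Wang. Comparing graph transformers via positional encodings. In *ICML*, 2024. arXiv:2402.14202.

J. Flora, M. Black, W.-K. Wong, and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. In *ICML*, 2026. arXiv:2606.13671.

J. Gai, Y. Du, B. Zhang, H. Maron, and L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. In *ICLR*, 2025. arXiv:2503.00485.

C. D. Godsil. *Algebraic Combinatorics*. Chapman & Hall, 1993.

A. Jüttner and P. Madarasi. A graph isomorphism invariant based on neighborhood aggregation. arXiv:2301.09187, 2023.

P. Li, Y. Wang, H. Wang, and J. Leskovec. Distance encoding: Design provably more powerful neural networks for graph representation learning. In *NeurIPS*, 2020.

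B. Zhang, S. Luo, L. Wang, and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. In *ICLR*, 2023.

B. Zhang, L. Zhao, and H. Maron. On the expressive power of spectral invariant graph neural networks. In *ICML*, 2024. arXiv:2406.04336.

## A Introduction of GD-WL

The test runs Equation (4) on both graphs, with the same initial color and the same hash. The colors at round $t$ define a partition $Q^t$ of the disjoint union $V_1\sqcup V_2$. Following Algorithm 2 of the source paper, the test stops at the first $T\ge1$ with $Q^T=Q^{T-1}$. Such a round exists because, by induction from the constant coloring, each partition refines the previous one.

The graphs are indistinguishable when their color multisets at round $T$ agree, that is, when each class of $Q^T$ contains equally many nodes of $V_1$ and $V_2$. The proofs below also apply if $T\ge1$ is fixed in advance.

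## B Proofs of Theorems

We write $\tilde{A}_j$, $\Theta_j$ and $P_{j,\theta}$ for the objects of Section 3 belonging to $G_j$.

Since hash is injective, the final color of $u$ determines the multiset of features $d(u,v)$ over all $v$. Taking the union over $u$, graphs that are indistinguishable by GD-WL with $d$ satisfy

$$\{\!\{d_{G_1}(u,v):u,v\in V_1\}\!\}=\{\!\{d_{G_2}(x,y):x,y\in V_2\}\!\}.\tag{5}$$

In particular, they have the same number $n$ of nodes.

### B.1 Proof of Theorem 1

Take $d=d^{AP}$ in Equation (5) and apply the readout of Equation (3) to every element. This gives:

> $(\ast)$ For every polynomial $p$ of degree at most $n$, the matrices $p(\tilde{A}_1)$ and $p(\tilde{A}_2)$ have the same multiset of entries.

**Eigenvalues.** The polynomial $p(z)=\prod_{\theta\in\Theta_1}(z-\theta)$ has degree at most $n$, and $p(\tilde{A}_1)=0$. By $(\ast)$, also $p(\tilde{A}_2)=0$, so $\Theta_2\subseteq\Theta_1$. By symmetry, $\Theta_1=\Theta_2=:\Theta$.

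**Projections.** For $\theta\in\Theta$, let

$$\ell_\theta(z)=\prod_{\mu\in\Theta\setminus\{\theta\}}\frac{z-\mu}{\theta-\mu}.$$

This polynomial has degree less than $n$, equals $1$ at $\theta$, and vanishes on the rest of $\Theta$. Hence $P_{j,\theta}=\ell_\theta(\tilde{A}_j)$ for $j=1,2$. Equation (3) with $p=\ell_\theta$, for $\theta\in\Theta$, thus computes $d^{EP}(u,v)$ from $d^{AP}(u,v)$. With $p=z^i$, for $0\le i\le n$, it computes $d^{AP}(u,v)$ from $d^{EP}(u,v)$. Both rules depend only on $n$ and $\Theta$, so they are the same in the two graphs. This proves the second statement.

**Multiplicities.** An orthogonal projection $P$ has rank $\operatorname{tr}P=\operatorname{tr}(P^\top P)=\sum_{u,v}(P_{u,v})^2$. By $(\ast)$ with $p=\ell_\theta$, the projections $P_{1,\theta}$ and $P_{2,\theta}$ therefore have equal rank. This proves the first statement. $\square$

### B.2 Proof of Theorem 2

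Suppose that one of the two tests does not distinguish the graphs. Then the second statement of Theorem 1 holds. For the test with $d^{AP}$, we have just proved this. For the test with $d^{EP}$, Equation (5) gives $|V_1|=|V_2|$ and $\Theta_1=\Theta_2$, since every feature lists the eigenvalues, and the paragraph *Projections* uses nothing else.

We show by induction that the two tests produce the same partition $Q^t$ for every $t$. At $t=0$, both colorings are constant. By Equation (4), nodes $u\in V_i$ and $x\in V_j$, where $i,j\in\{1,2\}$, receive the same color at round $t+1$ exactly when some bijection $f:V_i\to V_j$ satisfies

$$\chi^t_{G_i}(v)=\chi^t_{G_j}(f(v))\quad\text{and}\quad d_{G_i}(u,v)=d_{G_j}(x,f(v))\qquad\text{for all }v\in V_i.$$

The first condition is the same for both tests by the induction hypothesis. The second is the same by the second statement of Theorem 1. This completes the induction.

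The partitions determine the stopping round and the verdict, so the other test does not distinguish the graphs either. $\square$

## C Conventions for Isolated Nodes

At an isolated node, $D^{-1/2}$ is undefined, and one usually sets its entry to zero. If $\tilde{L}=I-\tilde{A}$, which is the identity used in the source paper, Appendix B applies unchanged.

For simple graphs, the theorems also hold if one instead takes $\tilde{L}=D^{-1/2}(D-A)D^{-1/2}$. In that case $\tilde{L}=I-M$ with $M=\tilde{A}+Z$, where $Z$ is the diagonal indicator matrix of the isolated nodes. We have $M^i=\tilde{A}^i+Z$ for $i\ge1$. Replacing $\tilde{A}$ by $M$ in Equation (1) thus changes only the features of pairs $(u,u)$ with $u$ isolated, from $[1,0,\dots,0]$ to $[1,1,\dots,1]$.

No other pair carries either vector. Off-diagonal pairs begin with $0$, and a non-isolated node $u$ has $\tilde{A}_{u,u}=0$ and $(\tilde{A}^2)_{u,u}>0$. The replacement is therefore a renaming of features, which leaves the test unchanged by the induction in Appendix B.2. We may then apply Appendix B to the symmetric matrices $M_1$ and $M_2$.

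Finally, Equation (5) shows that both graphs have the same number $r$ of isolated nodes. The spectrum of $\tilde{A}_j$ is that of $M_j$ with $r$ copies of $1$ replaced by $0$, so $\tilde{A}_1$ and $\tilde{A}_2$ are cospectral as well.

## D Limitation

The contribution of this paper is the proof, since the equivalence of walk and spectral features was already known in closely related settings. When all $n$ eigenvalues are distinct, our argument uses the power $\tilde{A}^n$. This power belongs to the source paper's feature, whereas the walk features of Arvind et al. (2024) and Gai et al. (2025) stop at $n-1$. As in the source paper, the theorems concern GD-WL with exact features and do not cover the truncated, low-rank implementation of SDE-GNN.
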